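\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\inte}{int}

\title[Superconvergence of semi-autonomous NODEs]{Superconvergence and Saturation of Semi-Autonomous Neural ODEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how fast a ReLU semi-autonomous neural ODE (SA-NODE) of width $P$ can approximate the trajectories of a smooth dynamical system. The network cannot approximate a nonlinear smooth vector field faster than $P^{-2}$, but we show that its trajectories can converge faster. For every non-affine entire field, in any dimension, the best trajectory error has exact order $P^{-3}$. For fields of sufficient Sobolev regularity we obtain the mean-square rate $P^{-5/2}$. Among networks of bounded path norm, the latter rate is sharp even for $\mathcal C^\infty$ fields, and in dimension at least two the sharp uniform rate for such fields is $P^{-2}$. We also prove that the time input helps when the target is autonomous: on the pendulum, with bounded path norm, autonomous neural ODEs have exact order $P^{-5/2}$ and SA-NODEs have exact order $P^{-3}$. The upper bounds extend to transport equations.
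\end{abstract}

\maketitle

\section{Introduction}

\subsection{Semi-autonomous neural ODEs}
A neural ODE \cite{Chen} is a differential equation whose right-hand side is a neural network. Li, Liu, Liverani and Zuazua \cite{LLLZ} proposed to approximate the trajectories of
\begin{equation}\label{eq:ode}
\dot\z=f(\z,t),\qquad \z(0)=z_0\in K\subset\R^d,\qquad t\in[0,T],
\end{equation}
by those of the \emph{semi-autonomous neural ODE} (SA-NODE)
\begin{equation}\label{eq:sanode}
\dot\x=f_\Theta(\x,t):=\sum_{i=1}^P W_i\circ\boldsymbol\sigma(A_i^1\x+A_i^2t+B_i),\qquad \x(0)=z_0 .
\end{equation}
Here $\boldsymbol\sigma$ is the componentwise ReLU, $\circ$ is the componentwise product, and the parameters $\Theta=(W_i,A_i^1,A_i^2,B_i)_{i=1}^P$ are constant. Under a Sobolev assumption on $f$, they prove the rate $P^{-1/2}$, and observe that it can be raised to $P^{-1/2-3/(2d+2)}$ \cite[Thm.~2.3 and Rem.~3.6]{LLLZ}.

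Their proof approximates $f$ uniformly and then applies Gr\"onwall's inequality. However smooth $f$ is, this method stops at $P^{-2}$. Indeed, $P$ hyperplanes always leave a ball of radius $c/P$ untouched, and on that ball the network is affine. But a trajectory feels only the \emph{integral} of $f-f_\Theta$ along its path, and this integral may be much smaller than the integrand.

\subsection{Main results}
We ask two questions. What is the best rate at which \eqref{eq:sanode} can follow a smooth system? And if that system is autonomous, is anything lost by setting $A_i^2=0$? For qualitative approximation nothing is lost \cite[Rem.~2.2]{LLLZ}. The two questions turn out to be linked. The coefficients $A_i^2$ set the activation hyperplanes in motion, and the rate depends on how the trajectories cross these hyperplanes.

\begin{enumerate}
\item If $f$ is entire, SA-NODEs achieve the uniform rate $P^{-3}$ (Theorem \ref{th:entire}). Conversely, if $f$ has a nonzero second derivative, no choice of parameters does better, even on average over $z_0$ (Theorem \ref{th:saturation}). Thus $P^{-3}$ is the exact order for each non-affine entire field. This includes the pendulum and the forced Duffing equation, the two ODE benchmarks of \cite{LLLZ}.

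\item For fields of finite, sufficiently high smoothness, SA-NODEs achieve the rate $P^{-5/2}$ in mean square, for any prescribed distribution of initial data (Theorem \ref{th:sobolev}).

\item Infinite differentiability does not give the order three. For networks of bounded path norm, the sharp exponents on $\mathcal C^\infty$ fields are $5/2$ in mean square and, if $d\ge2$, $2$ in the uniform norm (Theorem \ref{th:sharp}).

\item Removing the time input lowers the rate on autonomous targets (Theorem \ref{th:autonomous}). With bounded path norm, the exponent for the pendulum falls from $3$ to exactly $5/2$. For every nonzero smooth field supported inside $K$, with $d\ge2$, the mean-square exponent falls from at least $5/2$ to exactly $2$.
\end{enumerate}

\subsection{Methodology}

\paragraph{Upper bounds}
We expand $f$ in ridge functions and replace each profile by a linear spline whose leading error oscillates with mean zero. This error cancels along any trajectory that crosses the knots at a nonzero speed. For entire fields, identities such as
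\[
2\alpha^2x^2=(t+\alpha x)^2+(t-\alpha x)^2-2t^2
\]
allow us to use only hyperplanes that travel faster than all trajectories, and we gain a full order. For general fields we choose the speed of the hyperplanes at random, and we gain half an order on average.

\paragraph{Lower bounds}
The bound $cP^{-3}$ follows from a blow-up inside one activation cell. The finer bounds need a global argument. A sequence of networks of bounded path norm has a limiting signed measure on the space of hyperplanes. We show that, if the trajectories converge too fast, this measure vanishes near certain hyperplanes tangent to the flow. We then show that the remaining hyperplanes cannot represent $f$.

\subsection{Related works}
The Gr\"onwall approach of \cite{LLLZ} was extended to control-affine systems in \cite{JG} and to long horizons in \cite{LM}. The latter work also derives closeness of fields from closeness of flows, at the cost of a square root and under $\mathcal C^2$ bounds that exclude ReLU networks. We know of no earlier rate beyond $P^{-2}$ for \eqref{eq:sanode}, and of no matching lower bound for a fixed smooth system. Time dependence is known to remove obstructions when the target map is not an autonomous flow \cite{ALZ,Davis,LLZ}. In Theorem \ref{th:autonomous} the target is an autonomous flow and both models converge to it.

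For the approximation of functions, the closest work is that of Siegel and Xu \cite{SX}. They prove that shallow ReLU networks reach the rate $P^{-2}\log P$ in $L^2$ on very smooth functions, and that the exponent is optimal. We borrow their scheme of Fourier expansion on a shifted lattice followed by spline approximation. The uniform bound $P^{-2}$ in Theorem \ref{th:sobolev} is a routine variant of their result. Saturation for prescribed inner weights is studied in \cite{LMX,MX}.

Several other ingredients are classical. The gain of order in weak norms is familiar from finite elements \cite{BS}, and the half order in Theorem \ref{th:sobolev} has the same origin as the half derivative in velocity averaging \cite{GLPS}. The expansion of polynomials in ridge powers is standard \cite{Pinkus}. For the description of shallow networks by measures on hyperplanes, see \cite{OWSS}. Lemma \ref{lm:directions} is an instance of the microlocal Holmgren principle \cite[Sec.~8.5]{Hormander}, for which we give a direct proof.

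\subsection{Outline of the paper}
Section \ref{sec:results} contains the statements and Section \ref{sec:proofs} the proofs. Section \ref{sec:conclusion} lists what remains open.

\section{Main results}\label{sec:results}

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm, $\langle\xi\rangle=1+\|\xi\|$, $\sigma(u)=\max\{u,0\}$, and $\hat v(\xi)=\int v(y)e^{-i\langle\xi,y\rangle}dy$. A function on $\R^n$ is \emph{entire} if it extends holomorphically to $\mathbb C^n$. Constants $c,C>0$ may change from line to line and never depend on $P$.

The \emph{path norm} of a scalar network $\sum_i w_i\sigma(\langle a_i,y\rangle+b_i)$ is $\sum_i|w_i|\,\|a_i\|$. Its \emph{hyperplanes} are the sets $\{\langle a_i,y\rangle+b_i=0\}$ with $a_i\neq0$.

\subsection{Semi-autonomous neural ODEs and their errors}
Each component of $f_\Theta$ is an arbitrary scalar network with $P$ neurons in the variable $y=(x,t)$. Let $|\Theta|$ be the sum of the path norms of the $d$ components. It bounds the Lipschitz constant of $f_\Theta$. A \emph{bounded sequence} is a sequence $(\Theta_P)_{P\ge1}$, with $\Theta_P$ of width $P$, such that $\sup_P|\Theta_P|<\infty$. The networks constructed in \cite[Thm.~2.3]{LLLZ} form such a sequence. A sequence is \emph{autonomous} if all the coefficients $A_i^2$ vanish.

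The following assumption is in force throughout.

\begin{ass}\label{ass}
The set $K\subset\R^d$ is compact and $T>0$. The field $f:\R^{d+1}\to\R^d$ is continuous, and Lipschitz in $x$ on compact sets. The solutions of \eqref{eq:ode} with $z_0\in K$ exist on $[0,T]$.
\end{ass}

Let $\z_{z_0}$ and $\x_{z_0}$ solve \eqref{eq:ode} and \eqref{eq:sanode}. We measure the error by
\[
e_\Theta(z_0)=\max_{t\in[0,T]}\|\z_{z_0}(t)-\x_{z_0}(t)\|,\qquad E_q(\Theta)=\|e_\Theta\|_{L^q(K)} .
\]
A lower bound on $E_1$ gives one on every $E_q$. The \emph{reachable tube} is the compact set
\[
\mathcal T=\{(\z_{z_0}(t),t): z_0\in K,\ 0\le t\le T\}.
\]
We denote by $\mathcal T^\circ$ the open subset corresponding to $z_0\in\inte K$ and $0<t<T$.

\subsection{Main results}
The first two theorems identify the highest possible order.

\begin{theorem}\label{th:entire}
If $f$ is entire, there is a bounded sequence such that
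\[
\max_{z_0\in K}e_{\Theta_P}(z_0)\le \frac{C_{T,K,f}}{P^{3}}\qquad\text{for all }P\ge1 .
\]
\end{theorem}

\begin{theorem}\label{th:saturation}
Suppose that $f$ is of class $\mathcal C^2$ near a point $y_0\in\mathcal T^\circ$ and that $D^2f(y_0)\ne0$. Then there is $c>0$ such that, for every $P\ge1$ and every $\Theta$ of width $P$,
\[
E_1(\Theta)\ge \frac{c}{P^{3}} .
\]
\end{theorem}

\begin{remark}[Exact order]
Theorem \ref{th:saturation} puts no restriction on the weights. If $K$ has interior points and $f$ is entire and not affine, both theorems apply. The least width giving accuracy $\eps$ is then comparable to $\eps^{-1/3}$, in every dimension. Approximating the field uniformly to the same accuracy requires width at least $c\,\eps^{-1/2}$. We make no claim on how the constants depend on $d$ and $T$.
\end{remark}

We next consider fields that need not be entire.

\begin{theorem}\label{th:sobolev}
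Let $f\in\mathcal H^{3d+6}_{\mathrm{loc}}(\R^{d+1};\R^d)$. For every probability measure $\rho_0$ on $K$ there is a bounded sequence such that, for all $P\ge1$,
\[
\|e_{\Theta_P}\|_{L^2(\rho_0)}\le \frac{C_{T,K,f}}{P^{5/2}},\qquad \max_{z_0\in K}e_{\Theta_P}(z_0)\le \frac{C_{T,K,f}}{P^{2}} .
\]
\end{theorem}

No amount of differentiability improves these exponents.

\begin{theorem}\label{th:sharp}
Let $K=[-1,1]^d$ and $T=1$.
\begin{enumerate}
\item[(i)] For every $d\ge1$ there is $f\in\mathcal C^\infty$, uniformly Lipschitz in $x$, such that every bounded sequence satisfies $\liminf_{P\to\infty} P^{5/2}E_1(\Theta_P)>0$.
\item[(ii)] For every $d\ge2$ there is $f\in\mathcal C^\infty$, uniformly Lipschitz in $x$, such that every bounded sequence satisfies $\liminf_{P\to\infty} P^{2}E_\infty(\Theta_P)>0$.
\end{enumerate}
\end{theorem}

The last theorem gives exact orders for networks without the time input.

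\begin{theorem}\label{th:autonomous}
Consider either of the following autonomous systems.
\begin{enumerate}
\item[(i)] $f(x)=(x_2,-\sin x_1)$ is the pendulum and $0\in\inte K$. In this case set $s=5/2$.
\item[(ii)] $d\ge2$ and $f\in\mathcal C_c^\infty(\inte K;\R^d)$ is not identically zero. In this case set $s=2$.
\end{enumerate}
Then some bounded autonomous sequence satisfies $\max_K e_{\Theta_P}\le CP^{-s}$, and every bounded autonomous sequence satisfies
\[
\liminf_{P\to\infty}P^{s}E_1(\Theta_P)>0 .
\]
\end{theorem}

\begin{remark}[The value of the time input]
In case (i), SA-NODEs have exact order $P^{-3}$. In case (ii), they reach $P^{-5/2}$ in mean square. In both cases the time input gains at least half an order, although the target does not depend on time.
\end{remark}

Finally, let $\rho$ solve the transport equation $\partial_t\rho+\operatorname{div}_x(f\rho)=0$ with initial datum $\rho_0$, and let $\rho_\Theta$ solve the same problem with $f_\Theta$ in place of $f$. As in \cite{LLLZ}, these solutions are the push-forwards of $\rho_0$ by the two flows. We denote by $\mathbb W_q$ the Wasserstein distance of order $q$.

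\begin{corollary}\label{cor:transport}
Let $\rho_0$ be a probability measure on $K$. The sequence of Theorem \ref{th:sobolev} satisfies $\sup_{t\le T}\mathbb W_2(\rho(t),\rho_{\Theta_P}(t))\le CP^{-5/2}$. The sequence of Theorem \ref{th:entire} satisfies $\sup_{t\le T}\mathbb W_\infty(\rho(t),\rho_{\Theta_P}(t))\le CP^{-3}$.
\end{corollary}

\section{Proof of main results}\label{sec:proofs}

\subsection{Proof of Theorem \ref{th:entire}}
We first reduce the problem to the study of the residual
\[
R_\Theta(z_0,t)=\int_0^t(f_\Theta-f)(\z_{z_0}(\tau),\tau)\,d\tau .
\]

\begin{lemma}[Residual]\label{lm:residual}
If $|\Theta|\le\Lambda$ and $z_0\in K$, then
\[
(1+\Lambda T)^{-1}\max_t\|R_\Theta(z_0,t)\|\le e_\Theta(z_0)\le e^{\Lambda T}\max_t\|R_\Theta(z_0,t)\| .
\]
Moreover, for every $\chi\in\mathcal C^1_c((0,T))$,
\begin{equation}\label{eq:tested}
\Big\|\int_0^T\chi(t)\,(f_\Theta-f)(\z_{z_0}(t),t)\,dt\Big\|\le(1+\Lambda T)\,\|\chi'\|_{L^1}\,e_\Theta(z_0).
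\end{equation}
\end{lemma}

\begin{proof}
We have $\x(t)-\z(t)=R_\Theta(z_0,t)+\int_0^t\big(f_\Theta(\x,\tau)-f_\Theta(\z,\tau)\big)d\tau$, and $f_\Theta$ is $\Lambda$-Lipschitz. The triangle inequality gives the lower bound and Gr\"onwall's lemma gives the upper bound. An integration by parts gives \eqref{eq:tested}.
\end{proof}

Let $\mathsf b$ be the $1$-periodic Bernoulli function,
\begin{equation}\label{eq:bernoulli}
\mathsf b(v)=v^2-v+\frac16\quad(0\le v\le1),\qquad \mathsf b(v)=\sum_{l\ne0}\frac{e^{2\pi ilv}}{2\pi^2l^2}.
\end{equation}
It has mean zero, and hence a bounded primitive $\mathsf b_1$.

\begin{lemma}[Corrected spline]\label{lm:spline}
Let $0<h\le1\le M$, and let $\phi\in\mathcal C^3(\R)$ have its derivatives of order $0$ to $3$ bounded by $N$ on $[-M-1,M+1]$. There is a univariate network $\phi_h$, with at most $5M/h$ neurons and path norm at most $10MN$, such that
\[
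\Big|\phi(u)-\phi_h(u)-\frac{h^2}{2}\phi''(u)\,\mathsf b(u/h)\Big|\le Nh^3,\qquad |u|\le M .
\]
\end{lemma}

\begin{proof}
Let $J=\lceil M/h\rceil$, and let $\phi_h$ be the piecewise linear interpolant of $\phi-h^2\phi''/12$ at the nodes $jh$, $|j|\le J$. On $[-Jh,Jh]$,
\[
\phi_h(u)=\phi_h(-Jh)\,\sigma(1)+\sum_{j=-J}^{J-1}c_j\,\sigma(u-jh).
\]
The initial slope satisfies $|c_{-J}|\le2N$, and the slope jumps satisfy $|c_j|\le2hN$. This gives the bounds on the width and on the path norm.

Let $u=(j+v)h$ with $0\le v\le1$. The interpolation error of $\phi$ at $u$ is $\frac12h^2\phi''(u')(v^2-v)$ for some $u'$ in the same cell. The interpolant of $h^2\phi''/12$ differs from $h^2\phi''(u)/12$ by at most $Nh^3/12$. Adding the two contributions gives the estimate.
\end{proof}

\begin{lemma}[Fast ridge functions]\label{lm:ridge}
Let $F:\R^{d+1}\to\R$ be entire and let $0<\alpha\le1$. There are vectors $a_k\in[0,\alpha]^d$ and univariate polynomials $\phi_k$ such that
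\[
F(x,t)=\sum_{k\ge1}\phi_k(\langle a_k,x\rangle+t),\qquad \sum_{k\ge1}k^6\|\phi_k\|_{\mathcal C^3(I)}<\infty
\]
for every bounded interval $I$.
\end{lemma}

\begin{proof}
For $m\ge1$, let $(L_a)$ be the tensor Lagrange basis of the grid $G_m=\frac\alpha m\{0,\dots,m\}^d$. Interpolation in $\xi\in\R^d$ gives
\[
(\langle \xi,x\rangle+t)^m=\sum_{a\in G_m}L_a(\xi)\,(\langle a,x\rangle+t)^m .
\]
By the product formula for $L_a$, the absolute values of all the coefficients of all the $L_a$ sum to at most
\[
\Big(\sum_{j=0}^m\frac{2^m(m/\alpha)^m}{j!\,(m-j)!}\Big)^d\le(4e/\alpha)^{md}.
\]
On the left of the identity, the coefficient of $\xi^\gamma$ is a positive integer times $x^\gamma t^{m-|\gamma|}$. Thus every monomial of degree $m$ is a combination of the powers $(\langle a,x\rangle+t)^m$, $a\in G_m$, with coefficients of $\ell^1$ norm at most $(4e/\alpha)^{md}$.

Since $F$ is entire, its Taylor coefficients of degree $m$ have $\ell^1$ norm $O(\eps^m)$ for every $\eps>0$. Hence $F=F(0)+\sum_{m\ge1}\sum_{a\in G_m}c_{m,a}(\langle a,x\rangle+t)^m$, where $\sum_a|c_{m,a}|=O(\eps^m)$ for every $\eps>0$. Number the terms by increasing degree. A term of degree $m$ gets an index $k\le(m+1)^{d+1}$, and the summability follows.
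\end{proof}

We now prove Theorem \ref{th:entire}. Choose $\alpha\in(0,1]$ with $\alpha\sqrt d\,\max_{\mathcal T}\|f\|\le1/2$. Choose $M\ge1$ such that $|\langle a,x\rangle+t|\le M$ on $\mathcal T$ for all $a\in[0,\alpha]^d$. Apply Lemma \ref{lm:ridge} to one component of $f$, and set $N_k=\|\phi_k\|_{\mathcal C^3([-M-1,M+1])}$.

The function $u(t)=\langle a_k,\z_{z_0}(t)\rangle+t$ satisfies $\frac12\le\dot u\le\frac32$ and $|\ddot u|\le C$, uniformly in $k$ and $z_0$. An integration by parts therefore gives
\[
\int_0^t\phi_k''(u)\,\mathsf b(u/h)\,d\tau=h\int_0^t\frac{\phi_k''(u)}{\dot u}\,\frac{d}{d\tau}\mathsf b_1(u/h)\,d\tau=O(hN_k).
\]
By Lemma \ref{lm:spline}, replacing $\phi_k$ by its corrected spline of mesh $h\le1$ contributes at most $CN_kh^3$ to the residual.

Take $h_k=10Mk^2/P$. We use the spline of mesh $h_k$ if $h_k\le1$, and we discard the $k$-th term otherwise. A discarded term contributes at most $TN_k\le TN_kh_k^3$. The number of neurons is at most $\sum_kP/(2k^2)\le P$, and the path norm is at most $C\sum_kN_k$. The residual is at most $CP^{-3}\sum_kk^6N_k$. We do this for each component and conclude by Lemma \ref{lm:residual}. \qed

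\subsection{Proof of Theorem \ref{th:saturation}}
Suppose that $P^3E_1(\Theta)\to0$ along a sequence of parameters. By adding zero neurons, we may assume that $P\to\infty$ as well. Fix a component $j$ and $\delta>0$ such that the closure of the ball $B(y_0,2\delta)$ lies in $\mathcal T^\circ$, $f$ is $\mathcal C^2$ near it, and $D^2f_j$ does not vanish on it. Write $g=(f_\Theta)_j$.

\medskip
\noindent\textbf{Step 1} (Choice of a cell).
For $y=(\z_{z_0}(t),t)\in\mathcal T$, set $\tilde e(y)=e_\Theta(z_0)$. The flow maps of $f$ are uniformly Lipschitz on $K$, so $\int_{\mathcal T}\tilde e\le CE_1(\Theta)$.

Let $r=\kappa/P$. If the constant $\kappa$ is small enough, the $3r$-neighborhoods of the hyperplanes of $g$ cover at most half of $B(y_0,\delta)$. By Fubini's theorem, the remaining part contains a point $y_1$ such that
\[
g\text{ is affine on }B(y_1,3r),\qquad \int_{B(0,1)}\tilde e(y_1+rw)\,dw\le CE_1(\Theta)=o(r^3).
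\]
Along a subsequence, $y_1\to\bar y$ and
\begin{equation}\label{eq:goodw}
\tilde e(y_1+rw)=o(r^3)\quad\text{for almost every }w\in B(0,1).
\end{equation}

\noindent\textbf{Step 2} (Blow-up).
By Taylor's formula,
\[
r^{-2}(f_j-g)(y_1+rw)=Q(w)+o(1)\quad\text{uniformly for }\|w\|\le3,
\]
where $Q$ is a polynomial of degree two with Hessian $D^2f_j(y_1)$. Fix a norm on such polynomials and let $N$ be the norm of $Q$. Then $N\ge c$, and $\|\nabla g\|\le C(1+rN)\le CN$ on $B(y_1,3r)$. Along a further subsequence, $Q/N\to\bar Q\ne0$.

Set $v=(f(\bar y),1)$ and $\tau_0=1/\max_{\mathcal T}\|(f,1)\|$, and fix $w$ satisfying \eqref{eq:goodw}. Follow the true space-time trajectory from $y_1+rw$ during a time interval $I$ of length $\tau_0r$. It stays in $B(y_1,2r)$, and after time $\tau r$ it is at $y_1+r(w+\tau v+o(1))$. The neural trajectory with the same datum at time zero is within $o(r^3)$ of it, so it stays in $B(y_1,3r)$ during $I$.

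Integrating $\dot\x_j-\dot\z_j=g(\x,t)-f_j(\z,t)$ over $I$, we get
\[
\Big|\int_I(f_j-g)(\z(t),t)\,dt\Big|\le(2+CNr)\,\tilde e(y_1+rw)=o(Nr^3).
\]
Dividing by $Nr^3$ and passing to the limit gives $\int_0^{\tau_0}\bar Q(w+\tau v)\,d\tau=0$ for almost every $w\in B(0,1)$. This integral is a polynomial in $w$ whose part of highest degree is $\tau_0$ times that of $\bar Q$. Hence $\bar Q=0$, a contradiction. \qed

\subsection{Proof of Theorem \ref{th:sobolev}}
We use Carleson's theorem in the following form \cite[Thm.~6.1.1]{Grafakos}: there is an absolute constant $C$ such that, for all $v\in L^2(0,T)$,
\begin{equation}\label{eq:carleson}
\int_\R\max_{t\in[0,T]}\Big|\int_0^tv(\tau)e^{i\omega\tau}d\tau\Big|^2d\omega\le C\|v\|_{L^2}^2 .
\end{equation}

\noindent\textbf{Step 1} (A family of expansions).
Let $n=d+1$. Let $F$ be a component of $f$, multiplied by a smooth cutoff equal to one near $\mathcal T$. Then $F\in\mathcal H^{3n+3}$, and $F$ is supported in a cube $(-\pi L,\pi L)^n$. For $\theta\in[0,1]$, expand $e^{-i\theta t}F$ in a Fourier series on this cube. We obtain
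\[
F(y)=\sum_{\xi\in L^{-1}\mathbb Z^n}\operatorname{Re}\big(c_\xi(\theta)e^{iu_\xi}\big),\qquad u_\xi=\langle\xi,y\rangle+\theta t .
\]
Set $N_\xi=\max_\theta|c_\xi(\theta)|$, so that $N_\xi^2\le2\int_0^1(|c_\xi|^2+|c_\xi'|^2)\,d\theta$. Parseval's identity, applied to $e^{-i\theta t}F$ and $te^{-i\theta t}F$, gives $\sum N_\xi^2\langle\xi\rangle^{6n+6}<\infty$. Let $p=n+11/10$. Since $3n+3-5p/2>n/2$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:summable}
\sum_\xi N_\xi\langle\xi\rangle^{5p/2}<\infty .
\end{equation}

\noindent\textbf{Step 2} (The network).
Choose $M\ge1$ with $|u_\xi|\le M\langle\xi\rangle$ on $\mathcal T$, and set $h_\xi=\kappa\langle\xi\rangle^p/P$. If $h_\xi\le1$, replace the profile $u\mapsto\operatorname{Re}(c_\xi(\theta)e^{iu})$ by its corrected spline of mesh $h_\xi$ on $|u|\le M\langle\xi\rangle$. Otherwise discard it. The width is at most $5M\kappa^{-1}P\sum\langle\xi\rangle^{1-p}$, which is at most $P$ for a large constant $\kappa$. The path norm is at most $C\sum N_\xi\langle\xi\rangle^2$.

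Let $r_\xi(z_0,\theta)$ be the maximum over $t$ of the absolute contribution of the term $\xi$ to the residual. Whether the term is kept or discarded, $r_\xi\le CN_\xi h_\xi^2$. By \eqref{eq:summable} and Lemma \ref{lm:residual}, the uniform estimate holds for every $\theta$.

\medskip
\noindent\textbf{Step 3} (Averaging in $\theta$).
Suppose that $h=h_\xi\le1$. By Lemma \ref{lm:spline} and \eqref{eq:bernoulli},
\[
r_\xi\le CN_\xi h^3+CN_\xi h^2\sum_{l\ne0}\sum_{\lambda=2\pi l/h\pm1}\frac1{l^2}\max_t\Big|\int_0^te^{i\lambda\langle\xi,(\z_{z_0}(\tau),\tau)\rangle}\,e^{i\lambda\theta\tau}d\tau\Big| .
\]
The first exponential has modulus one and does not depend on $\theta$. Apply \eqref{eq:carleson} with $\omega=\lambda\theta$. Since $|\lambda|\ge1/h$, each maximum has norm at most $Ch^{1/2}$ in $L^2(d\theta)$. Thus
\[
\|r_\xi(z_0,\cdot)\|_{L^2(0,1)}\le CN_\xi h_\xi^{5/2}\qquad\text{for all }z_0\in K.
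\]
This bound also holds for the discarded terms. Summing over $\xi$ and over the components, we obtain
\[
\int_0^1\int_Ke_{\Theta(\theta)}(z_0)^2\,d\rho_0(z_0)\,d\theta\le CP^{-5}.
\]
Some $\theta$ therefore gives the mean-square estimate. \qed

\subsection{The hyperplanes of a bounded sequence}
We now prepare the remaining lower bounds. Each is proved by contradiction, and $P$ tends to infinity along a subsequence.

If $(\Theta_P)$ is bounded and $E_1(\Theta_P)\to0$, then
\begin{equation}\label{eq:fieldconv}
f_{\Theta_P}\to f\quad\text{uniformly on }\mathcal T^\circ .
\end{equation}
Indeed, the differences are equicontinuous on $\mathcal T$, so pointwise convergence is enough. If a component of the difference stayed away from zero at a point of $\mathcal T^\circ$ along a subsequence, it would do so on a fixed neighborhood of that point. Then $\max_t\|R_{\Theta_P}\|$ would be bounded below on a fixed open set of initial data, contrary to Lemma \ref{lm:residual}.

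Let $g_P$ be scalar networks on $\R^n$, of width $P$ and bounded path norm, that converge on some nonempty open set. Let $U$ be a large open ball, and let $\mathbb H$ be the compact space of hyperplanes meeting $\overline U$. Write $d_H$ for the distance to $H$. Since $\sigma(u)=(u+|u|)/2$,
\begin{equation}\label{eq:gP}
g_P=\ell_P+\int_{\mathbb H}d_H\,d\mu_P(H)\quad\text{on }U.
\end{equation}
Here $\ell_P$ is affine and $\mu_P$ is a signed measure with at most $P$ atoms. Both are bounded uniformly in $P$. Along a subsequence, $\ell_P\to\ell$ and $\mu_P\to\mu$ weakly. Then $g_P$ converges uniformly on $U$ to
\begin{equation}\label{eq:g}
g=\ell+\int_{\mathbb H}d_H\,d\mu(H).
\end{equation}

To locate the support of $\mu$, we use the Littlewood--Paley operators $(\Delta_j)_{j\ge0}$. For $j\ge1$, the multiplier of $\Delta_j$ is supported in $2^{j-1}\le\|\xi\|\le2^{j+1}$. For $0<s\le3$, set
\begin{equation}\label{eq:norm}
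\|v\|_{s,P}=\sum_{j\ge0}2^{js}\min\{1,(2^{-j}P)^4\}\,\|\Delta_jv\|_{L^1},\qquad\text{so that}\quad \|v\|_{s,P}\le CP^s\|v\|_{L^1}.
\end{equation}
A \emph{symbol of order $s$} is a smooth function $S(\xi)$ that is positively homogeneous of degree $s$ for $\|\xi\|\ge1$. We write $S(D)$ for the corresponding Fourier multiplier.

\begin{lemma}[Sparse measures]\label{lm:sparse}
Let $S$ be a symbol of order $s\in(0,3]$, let $v_P\in L^1(\R^k)$, and suppose that
\[
S(D)v_P=m_P+r_P .
\]
Assume that $(r_P)$ is bounded in $L^2$, and that $m_P$ is a finite signed measure supported in a fixed ball and in a union of $P$ hyperplanes (points, if $k=1$). If $\|v_P\|_{s,P}\to0$, then $m_P(\R^k)\to0$.
\end{lemma}

\begin{proof}
Fix $\eta\in(0,1)$. Let $\varphi_h$ be a standard mollifier supported in the ball of radius $h=\eta/P$. On the range of $\Delta_j$, the operator $v\mapsto\varphi_h*S(D)v$ has $L^1$ norm at most $C2^{js}\min\{1,(2^jh)^{-4}\}$. Therefore
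\[
\|\varphi_h*S(D)v_P\|_{L^1}\le C\eta^{-4}\|v_P\|_{s,P}.
\]
The function $\varphi_h*m_P$ has integral $m_P(\R^k)$, and its support has measure at most $CPh=C\eta$. Integrating over that support gives
\[
|m_P(\R^k)|\le C\eta^{-4}\|v_P\|_{s,P}+C\eta^{1/2}\|r_P\|_{L^2}.
\]
Let $P\to\infty$ and then $\eta\to0$.
\end{proof}

The next lemma is the main tool.

\begin{lemma}[Tangent hyperplanes]\label{lm:tangent}
Let $n\in\{2,3\}$ and $s=(n+3)/2$, and let $g_P,g,\mu$ be as in \eqref{eq:gP}--\eqref{eq:g}. Let $\Psi(u,w)$ be a smooth diffeomorphism from a neighborhood of $0\in\R\times\R^{n-1}$ onto an open subset of $U$ on which $g$ is smooth. Suppose that the leaf $\Psi(0,\cdot)$ has nondegenerate second fundamental form at $\Psi(0)$, and let $H_0$ be its tangent hyperplane there. Set
\[
v_P(u)=\int\chi(u,w)\,(g_P-g)(\Psi(u,w))\,dw .
\]
If $\|v_P\|_{s,P}\to0$ for every smooth $\chi$ supported near $0$, then $H_0\notin\supp\mu$.
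\end{lemma}

\begin{proof}
Let $\lambda_H$ be a signed distance to $H$, composed with $\Psi$. At the origin, $\partial_u\lambda_{H_0}\ne0$, $\nabla_w\lambda_{H_0}=0$, and $D_w^2\lambda_{H_0}$ is invertible. By the implicit function theorem, there are a box $V$ around $0$ and a compact neighborhood $\mathcal N$ of $H_0$ such that
\[
d_H(\Psi(u,w))=\kappa_H(u,w)\,|u-\gamma_H(w)|\qquad\text{on }V,\text{ for }H\in\mathcal N .
\]
Here $\kappa_H>0$ and $\gamma_H$ are smooth in all variables, including $H$. We can also arrange that $\gamma_H$ has exactly one critical point $w_H$, which is nondegenerate with signature $\varsigma$ independent of $H$.

Set $u_H=\gamma_H(w_H)$ and $p_H=(u_H,w_H)$. Then $H$ is the tangent hyperplane of the leaf through $\Psi(p_H)$, so the continuous map $H\mapsto p_H$ is injective. Choose an open box $V'\Subset V$ around $0$ such that the tangent hyperplanes of the leaves at all points of $\Psi(\overline{V'})$ lie in $\inte\mathcal N$. For $\chi\in\mathcal C_c^\infty(V')$, put
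\[
k_H(u)=\int\chi(u,w)\,d_H(\Psi(u,w))\,dw .
\]

If $H\notin\inte\mathcal N$, then $\nabla_w\lambda_H\ne0$ on $\{\lambda_H=0\}\cap\supp\chi$. Using $\lambda_H$ locally as one of the integration variables shows that $k_H$ is smooth. By compactness, its derivatives are bounded uniformly in such $H$.

Let now $H\in\mathcal N$ and $|\omega|\ge1$. Repeated integration by parts in $u$ gives
\[
\hat k_H(\omega)=\int e^{-i\omega\gamma_H(w)}\Big[-\frac{2\chi\kappa_H}{\omega^2}+\frac{4i\,\partial_u(\chi\kappa_H)}{\omega^3}\Big](\gamma_H(w),w)\,dw+O(\omega^{-4}).
\]
For smooth compactly supported $\psi$, the stationary phase formula \cite[Sec.~7.7]{Hormander} states that
\[
\int e^{-i\omega\gamma_H}\psi\,dw=\Big(\frac{2\pi}{|\omega|}\Big)^{\frac{n-1}2}\frac{e^{-i\omega u_H-\frac{i\pi}4\varsigma\operatorname{sgn}\omega}}{|\det D^2\gamma_H(w_H)|^{1/2}}\,\psi(w_H)+O\big(|\omega|^{-\frac{n+1}2}\big),
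\]
uniformly for $H\in\mathcal N$ and for $\psi$ in bounded sets of test functions.

Let $S$ be a symbol equal to $-|\omega|^se^{\frac{i\pi}4\varsigma\operatorname{sgn}\omega}$ for $|\omega|\ge1$. Since $s\le3$, the two cases combine into
\[
S(\omega)\hat k_H(\omega)=\zeta(H)\,e^{-i\omega u_H}+O(\langle\omega\rangle^{-1}),\qquad\text{uniformly in }H\in\mathbb H .
\]
Here $\zeta(H)=a(H)\chi(p_H)$ on $\mathcal N$, where $a$ is continuous, positive and independent of $\chi$. Outside $\mathcal N$ we set $\zeta=0$, and the first term is absent. By the choice of $V'$, the function $\zeta$ is continuous on $\mathbb H$.

The remainder is square integrable, and $\ell_P-g$ contributes a bounded family of test functions to $v_P$. Lemma \ref{lm:sparse} therefore applies with $m_P=\int_{\mathcal N}\zeta(H)\,\delta_{u_H}\,d\mu_P(H)$. It yields
\[
\int_{\mathcal N}a(H)\chi(p_H)\,d\mu(H)=\lim_P\int\zeta\,d\mu_P=0\qquad\text{for all }\chi\in\mathcal C_c^\infty(V').
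\]
The map $H\mapsto p_H$ is a homeomorphism of $\mathcal N$ onto its image. Hence $\mu$ vanishes on $\{H\in\mathcal N:p_H\in V'\}$, which is a neighborhood of $H_0$.
\end{proof}

Finally, a bump function requires hyperplanes in a dense set of directions.

\begin{lemma}[Missing directions]\label{lm:directions}
Let $n\ge2$, let $g$ have the form \eqref{eq:g}, and let $\Omega\subset U$ be an open ball such that $g|_\Omega$ has compact support. Let $\Gamma$ be a nonempty open subset of the unit sphere. If no hyperplane of $\supp\mu$ that meets $\Omega$ has a unit normal in $\Gamma$, then $g=0$ on $\Omega$.
\end{lemma}

\begin{proof}
The hyperplanes that miss $\Omega$ contribute an affine function on $\Omega$, which we absorb in $\ell$. The resulting formula extends $g|_\Omega$ to a Lipschitz function on $\R^n$, still denoted by $g$. Rotate the coordinates $y=(y',\tau)$ so that the last basis vector lies in $\Gamma$. The unit normals $(\nu',\nu_n)$ of the remaining hyperplanes satisfy $\|\nu'\|\ge1/M$ for some $M$.

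Suppose that the support of $g|_\Omega$ is nonempty. Let $y_0=(y_0',\tau_0)$ be a point of it with largest last coordinate, and choose $\delta$ with $B(y_0,3\delta)\subset\Omega$. For $\|y'-y_0'\|<\delta$ and $\lambda\ge1$, define
\[
G_\lambda(\tau)=\mathbb E\,g(y'+\lambda^{-1/2}Z,\tau),
\]
where $Z$ is a standard Gaussian vector in $\R^{n-1}$.

The hyperplane $\{\langle\nu,y\rangle=b\}$ contributes the convolution of $|\cdot|$ with a Gaussian of variance $\|\nu'\|^2/\lambda$, evaluated at $\langle\nu',y'\rangle+\nu_n\tau-b$. Thus $G_\lambda$ is entire, and
\[
|G_\lambda(\tau)|\le Ce^{M^2\lambda(\operatorname{Im}\tau)^2/2}\qquad\text{for }\tau\in\mathbb C,\ |\tau-\tau_0|\le\delta .
\]
For $\tau\in[\tau_0,\tau_0+\delta]$, the function $g(\cdot,\tau)$ vanishes within distance $\delta$ of $y'$. Hence $|G_\lambda(\tau)|\le Ce^{-\lambda\delta^2/4}$ there.

For $r\le\delta$, consider the disc $|\tau-\tau_0|<r$ slit along $[\tau_0,\tau_0+r)$. Seen from any point of $[\tau_0-r/2,\tau_0)$, the slit has harmonic measure at least $c_0>0$, and $c_0$ is independent of $r$ by scaling. The maximum principle for $\log|G_\lambda|$ gives
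\[
|G_\lambda(\tau)|\le C\exp\big(\lambda(M^2r^2/2-c_0\delta^2/4)\big),\qquad \tau_0-r/2\le\tau<\tau_0 .
\]
Fix $r$ so small that the exponent is negative, and let $\lambda\to\infty$. We find that $g(y',\tau)=0$ for these $\tau$. Thus $g$ vanishes near $y_0$, a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{th:sharp}}
Both examples have two stages. The geometry of the early trajectories excludes an open set of hyperplanes, and a bump placed at a later time requires those hyperplanes. In $\R^n$, with $n=2$ or $3$, let $\Omega$ be the open ball of radius $1/8$ centered at $(x,t)=(0,3/4)$. Fix a nonzero real function $\beta\in\mathcal C_c^\infty(\Omega)$.

\begin{proof}[Proof of (i)]
Take $n=2$ and
\[
f(x,t)=\big(t+\beta(x_1,t),0,\dots,0\big).
\]
Suppose that a bounded sequence has $E_1(\Theta_P)=o(P^{-5/2})$ along a subsequence. If $d>1$, choose $x_P'\in(-1,1)^{d-1}$ with $\int_{-1}^1e_{\Theta_P}(u,x_P')\,du\le E_1(\Theta_P)$. Set $g_P(x_1,t)=(f_{\Theta_P})_1(x_1,x_P',t)$, omitting $x'_P$ if $d=1$.

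In the $(x_1,t)$-plane, the trajectories starting from $\pm1$ are $\pm1+t^2/2$, and $\Omega$ lies between them. By \eqref{eq:fieldconv}, the limit \eqref{eq:g} equals $t+\beta$ between these curves.

Fix $u_0\in(-1,1)$ and $t_0\in(0,1/2)$, and let
\[
\Psi(u,w)=\big(u_0+u+(t_0+w)^2/2,\ t_0+w\big).
\]
Near the origin, the leaves are trajectories of nonzero curvature. By \eqref{eq:tested}, $\|v_P\|_{L^1}\le CE_1(\Theta_P)$, so $\|v_P\|_{5/2,P}\to0$ by \eqref{eq:norm}. By Lemma \ref{lm:tangent}, the line $x_1=u_0-t_0^2/2+t_0t$ is not in $\supp\mu$.

If a line $x_1=b+t_0t$ with $0<t_0<1/2$ meets $\Omega$, then $|b|\le9/16$. Thus $u_0=b+t_0^2/2\in(-1,1)$, and the line is one of those just excluded. Lemma \ref{lm:directions}, applied to $g-t$, gives $\beta=0$, a contradiction.
\end{proof}

\begin{proof}[Proof of (ii)]
We treat $d=2$. For $d>2$, one extends $f$ by zero components and restricts the networks to $x_3=\dots=x_d=0$; the argument is unchanged.

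\medskip
\noindent\textbf{Step 1} (A flow of skew lines).
Identify $\R^2$ with $\mathbb C$ and take $n=3$. Let $\vartheta:\R\to[0,1]$ be smooth, equal to one for $t\le1/4$ and to zero for $t\ge1/2$. Set
\[
f(x,t)=\vartheta(t)\,\frac{ix}{1+it}+\beta(x,t).
\]
For $t\le1/4$ the trajectories are the lines $\z_{z_0}(t)=(1+it)z_0$. Up to time $1/2$ the flow is multiplication by a number of modulus at least one, and afterwards it preserves the unit disc. Hence $\Omega\subset\mathcal T^\circ$.

Suppose that a bounded sequence has $\eps_P:=E_\infty(\Theta_P)=o(P^{-2})$ along a subsequence. By continuity, $\eps_P=\max_Ke_{\Theta_P}$. Let $g_P=(f_{\Theta_P})_1$. The limit \eqref{eq:g} equals $f_1$ on $\mathcal T^\circ$, and so it equals $\beta$ on $\Omega$.

Let $H=\{\operatorname{Re}(\bar\nu x)+\nu_3t=b\}$, where $\nu\in\mathbb C$ and $|\nu|^2+\nu_3^2=1$. The signed distance from $((1+it)z_0,t)$ to $H$ is
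\begin{equation}\label{eq:skew}
\operatorname{Re}\big((1+it)\,q_H(z_0)\big),\qquad q_H(z_0)=\bar\nu z_0-b-i\nu_3 .
\end{equation}
If $\nu\ne0$, let $z_H$ be the zero of $q_H$.

Fix a plane $H_0$ that meets $\Omega$ and has $|\nu_3|<1/4$. For this plane $|b|\le5/16$, so $|z_{H_0}|<1$. With $t_0=1/8$, define
\[
\Psi(u,w_1,w_2)=\big((1+it)z_0,\ t\big),\qquad z_0=z_{H_0}+\frac{u+iw_1}{\bar\nu(1+it_0)},\qquad t=t_0+w_2 .
\]
By \eqref{eq:skew}, the signed distance from $\Psi(0,w)$ to $H_0$ is $-w_1w_2/(1+t_0^2)$. Thus $\Psi$ and $H_0$ satisfy the geometric hypothesis of Lemma \ref{lm:tangent}.

It remains to prove that $\|v_P\|_{3,P}\to0$. Indeed, no such plane $H_0$ then lies in $\supp\mu$, and Lemma \ref{lm:directions} gives the contradiction $\beta=0$.

\medskip
\noindent\textbf{Step 2} (One singular trajectory per neuron).
Write $\zeta=(u,w_1)$. Then $v_P(u)=\int V_P(u,w_1)\,dw_1$, where
\[
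V_P(\zeta)=\int\chi\,(g_P-g)\circ\Psi\,dw_2 .
\]
By \eqref{eq:tested}, $|V_P|\le C\eps_P$. By \eqref{eq:skew}, a plane $H\in\mathbb H$ enters $V_P$ through the function
\[
K_H(\zeta)=\Phi\big(\zeta,q_H(z_0)\big),\qquad \Phi(\zeta,q)=\int\chi(\zeta,w_2)\,|\operatorname{Re}q-t\operatorname{Im}q|\,dw_2 .
\]
The function $\Phi$ is smooth for $q\ne0$. Where $\operatorname{Im}q\ne0$ this follows from a change of variable, and near a nonzero real $q$ the expression inside the absolute value does not vanish. Moreover, $\Phi$ is positively homogeneous of degree one in $q$. The coefficients of $q_H$ are bounded, so $|\partial_u^4K_H|\le C|q_H(z_0)|^{-3}$.

If the normal of $H$ has $|\nu|\ge1/4$, then $|q_H(z_0)|\ge|z_0-z_H|/4$. Otherwise $|q_H|\ge1/2$ on $K$. In either case there is a point $\zeta_H\in\R^2$ such that
\begin{equation}\label{eq:cone}
|\partial_u^4K_H(\zeta)|\le C\|\zeta-\zeta_H\|^{-3}\qquad(\zeta\ne\zeta_H),
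\end{equation}
with $C$ independent of $H$.

\medskip
\noindent\textbf{Step 3} (Summation over scales).
Let $\mathrm D_r^4$ be the fourth difference in $u$ with step $r$, and let $\varrho\ge8r$. Consider the discs of radius $\varrho$ centered at the points $\zeta_H$, where $H$ ranges over the atoms of $\mu_P$. On their union we use $|V_P|\le C\eps_P$. Outside it we use \eqref{eq:cone}, the bound on the total variation of $\mu_P$, and the smoothness of $\ell_P-g$. This gives
\[
\|\mathrm D_r^4v_P\|_{L^1(\R)}\le\|\mathrm D_r^4V_P\|_{L^1(\R^2)}\le C\big(\eps_PP\varrho^2+r^4/\varrho+r^4\big).
\]
Take $r=2^{-j}$ with $j\ge1$. The multiplier $(e^{ir\omega}-1)^4$ does not vanish for $1/2\le r|\omega|\le2$, so $\|\Delta_jv_P\|_{L^1}\le C\|\mathrm D_r^4v_P\|_{L^1}$. Fix $A\ge8$, write $a_j=2^{-j}P$, and choose $\varrho=Ar\max\{1,a_j\}^{1/4}$. Then
\[
2^{3j}\|\Delta_jv_P\|_{L^1}\le C\Big(\eps_PP^2A^2\,\frac{\max\{1,a_j\}^{1/2}}{a_j}+\frac{1}{A\max\{1,a_j\}^{1/4}}+2^{-j}\Big).
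\]
Multiply by $\min\{1,a_j^4\}$ and sum over $j>J$. For $j\le J$, use $\|\Delta_jv_P\|_{L^1}\le C\eps_P$. We obtain
\[
\|v_P\|_{3,P}\le C\big(\eps_PP^2A^2+A^{-1}+2^{-J}+2^{3J}\eps_P\big).
\]
Letting $P\to\infty$, and then $A,J\to\infty$, completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{th:autonomous}}
The networks are now functions of $x$ alone, and we use \eqref{eq:gP}--\eqref{eq:g} with $n=d$. Every point of $\inte K$ is reached from $\inte K$ at a small positive time. Hence \eqref{eq:fieldconv} gives $f_{\Theta_P}\to f$ on $\inte K$.

\begin{proof}[Proof of (i)]
\emph{Lower bound.} Suppose that $E_1(\Theta_P)=o(P^{-5/2})$ along a subsequence. Let $g_P=(f_{\Theta_P})_2$, so that $g=-\sin x_1$ on $\inte K$. Choose a closed disc $D\subset\inte K$, centered at the origin, of radius less than one. On $D\setminus\{0\}$ the orbits have nonzero curvature, since
\[
\det(f,Df\,f)=-x_2^2\cos x_1-\sin^2x_1<0 .
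\]
Let $\mathcal E(x)=x_2^2/2+1-\cos x_1$ be the energy. Choose an open disc $D'\subset D$, centered at the origin, on which $\mathcal E<\min_{\partial D}\mathcal E$.

Let $H_0$ be a line that meets $D'$ and misses the origin. The minimum of $\mathcal E$ on $H_0\cap D$ is attained at an interior point $p\ne0$, and $H_0$ is tangent to the orbit through $p$. Write $p=\z_q(t_0)$ with $q\in\inte K$ and $t_0\in(0,T)$. Take a vector $a$ transversal to $f(q)$, and set $\Psi(u,w)=\z_{q+ua}(t_0+w)$.

For every small $\tau\ge0$, the leaf $\Psi(u,\cdot)$ lies on the trajectory starting from $\z_{q+ua}(\tau)\in K$. Thus \eqref{eq:tested} gives $|v_P(u)|\le Ce_{\Theta_P}(\z_{q+ua}(\tau))$. Since $(u,\tau)$ are local coordinates near $q$, integration yields $\|v_P\|_{L^1}\le CE_1(\Theta_P)$. By \eqref{eq:norm} and Lemma \ref{lm:tangent}, $H_0\notin\supp\mu$.

Consequently, every line of $\supp\mu$ that meets $D'$ passes through the origin. By \eqref{eq:g}, the function $g$ is then affine on each radius of $D'$. This is false for $-\sin x_1$.

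\smallskip
\emph{Upper bound.} Let $M\ge1$ bound $|x_1|$ on $\mathcal T$. We may assume $P\ge5M$. Represent $x_2=\sigma(x_2)-\sigma(-x_2)$ exactly, and replace $-\sin x_1$ by its corrected spline of mesh $h=5M/P$. Write $\z_{z_0}=(z_1,z_2)$, so that $\dot z_2=-\sin z_1$. By Lemmas \ref{lm:residual} and \ref{lm:spline}, it suffices to show that
\begin{equation}\label{eq:pendulum}
\int_0^t\dot z_2\,\mathsf b(z_1/h)\,d\tau=O(h^{1/2})\qquad\text{uniformly in }z_0\text{ and }t.
\end{equation}
We may assume $z_2\not\equiv0$. Since $\ddot z_2=-(\cos z_1)z_2$, Sturm's comparison theorem shows that the zeros of $z_2$ are at least $\pi$ apart. Between them $z_1$ is strictly monotone, and $|z_1|\le M$. Hence $\dot z_2$ has a uniformly bounded number of zeros in $[0,T]$.

We can therefore split $[0,t]$ into boundedly many intervals on which $z_2$ is monotone and either $|z_2|\le h^{1/2}$ or $|z_2|\ge h^{1/2}$. On an interval of the first kind, $\int|\dot z_2|\le2h^{1/2}$. On one of the second kind, the integrand equals $h(\dot z_2/z_2)\frac{d}{d\tau}\mathsf b_1(z_1/h)$. There $|\dot z_2/z_2|\le h^{-1/2}$ and
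\[
\int\Big|\frac{d}{d\tau}\frac{\dot z_2}{z_2}\Big|\,d\tau\le\int\Big(1+\frac{|\dot z_2|}{z_2^2}\Big)d\tau\le T+h^{-1/2}.
\]
An integration by parts gives \eqref{eq:pendulum}.
\end{proof}

\begin{proof}[Proof of (ii)]
For the upper bound, repeat Steps 1 and 2 in the proof of Theorem \ref{th:sobolev}, with $\theta=0$ and with a Fourier series in $x$ alone.

For the lower bound, suppose that $E_1(\Theta_P)=o(P^{-2})$ along a subsequence. Choose $j$ with $f_j\not\equiv0$, and let $g_P=(f_{\Theta_P})_j$. The open set $O=\inte K\setminus\supp f$ consists of equilibria, at which $R_\Theta(z_0,T)=Tf_\Theta(z_0)$. By Lemma \ref{lm:residual}, $\|g_P\|_{L^1(O)}=o(P^{-2})$.

Let $\chi\in\mathcal C_c^\infty(O)$, and let $\psi$ be a smooth even function on the unit sphere $\mathbb S^{d-1}$. Let $S$ be a symbol equal to $-\|\xi\|^2\psi(\xi/\|\xi\|)$ for $\|\xi\|\ge1$. Given a hyperplane $H$ with unit normal $\nu$ and surface measure $\delta_H$, write $\xi=\omega\nu+\xi'$ with $\xi'\perp\nu$. The Fourier transforms of $\chi d_H$ and $\chi\delta_H$ are $O(\langle\xi'\rangle^{-N})$ for every $N$. For $|\omega|\ge1$, integration by parts and the bound $\|\nabla S\|\le C\langle\xi\rangle$ give
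\[
\widehat{\chi d_H}=-2\omega^{-2}\,\widehat{\chi\delta_H}+O\big(|\omega|^{-3}\langle\xi'\rangle^{-N}\big),\qquad S(\xi)=-\omega^2\psi(\nu)+O\big(|\omega|\langle\xi'\rangle^2\big).
\]
It follows that $S(D)(\chi d_H)-2\psi(\nu)\chi\delta_H$ is bounded in $L^2$, uniformly in $H\in\mathbb H$. By \eqref{eq:norm}, Lemma \ref{lm:sparse} applies with $v_P=\chi g_P$ and $s=2$. It yields
\begin{equation}\label{eq:radon}
\int\psi(\nu)\Big(\int\chi\,d\delta_H\Big)\,d\mu(H)=0 .
\end{equation}

Regard $\mu$ as an even measure in $(\nu,b)\in\mathbb S^{d-1}\times\R$, where $H=\{\langle\nu,x\rangle=b\}$. Then \eqref{eq:radon} also holds for odd $\psi$, by symmetry. By density, the product $\psi(\nu)\chi(x)$ may be replaced by any function in $\mathcal C_c(\mathbb S^{d-1}\times O)$. We choose $\varphi(\nu,\langle\nu,x\rangle)\chi(x)$, with $\varphi$ continuous and $\chi\ge0$. Since $\varphi$ is arbitrary, the measure $(\int\chi\,d\delta_H)\,d\mu(H)$ is zero. Thus $\mu$ vanishes on the set of hyperplanes that meet $O$.

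Since $d\ge2$, hyperplanes are connected and unbounded, so each hyperplane that meets $\inte K$ also meets $O$. By \eqref{eq:g}, $f_j$ is locally affine on $\inte K$. As it has compact support there, it vanishes, a contradiction.
\end{proof}

\subsection{Proof of Corollary \ref{cor:transport}}
The push-forward of $\rho_0$ by $z_0\mapsto(\z_{z_0}(t),\x_{z_0}(t))$ is a coupling of $\rho(t)$ and $\rho_\Theta(t)$. Hence $\mathbb W_q(\rho(t),\rho_\Theta(t))\le\|e_\Theta\|_{L^q(\rho_0)}$ for $1\le q\le\infty$, and Theorems \ref{th:entire} and \ref{th:sobolev} apply. \qed

\section{Conclusions and future works}\label{sec:conclusion}
The trajectories of a ReLU SA-NODE saturate at order three, one order above its vector field, and every entire field attains this order. With bounded path norm, tangencies between trajectories and activation hyperplanes can lower the order to $5/2$ or to $2$. The time input allows the network to avoid these tangencies or to make them rare, which explains its benefit on autonomous systems.

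Several questions remain open. The lower bounds in Theorems \ref{th:sharp} and \ref{th:autonomous} use the bound on the path norm, and we do not know whether growing weights can overcome them. For $\mathcal C^\infty$ fields in dimension one, our results only place the uniform exponent between $2$ and $5/2$. For analytic fields that are not entire, it would be interesting to relate the exponent to the domain of holomorphy and the speed of the flow. Finally, our results concern best approximation. They do not say whether gradient-based training on trajectories finds networks of this accuracy.

\end{document}
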